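# SMOOTHING LIFETIME DATA WITHOUT CREATING TURNS IN THE HAZARD FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smooth estimators derived from Hille's lemma are used to read off the shape of a hazard function, but the smoothing may itself produce that shape. We prove that a totally positive Hille smoother creates no new rise or fall in the hazard of any life distribution if and only if it maps exponential laws to exponential laws. We then ask when the number of turns of the hazard is monotone in the bandwidth, for every life distribution. Among linear smoothers that start at the identity, vary continuously with the bandwidth and do not collapse the exponential laws to a single law, exactly one family has this property: the Bessel kernel smoother of Phillips. Uniqueness holds on absolutely continuous laws, up to the unit of time, a constant added to the hazard and a relabelling of the bandwidth. For a non-exponential law with finitely many turns, the resulting estimator, at a small fixed bandwidth and on a long bounded interval containing the origin, counts the turns correctly with exponentially small error probability.

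KEY WORDS: Bathtub curve; critical bandwidth; hazard function; Hille's lemma; Schwarzian derivative; survival function; total positivity.

## 1 Introduction

The first question asked about a lifetime $X>0$ in a reliability or survival study is often how it ages. Write $F$ for its distribution function, $S=1-F$ for its *survival function* (sf), $f$ for its density and

$$r(x)=f(x)/S(x) \tag{1.1}$$

for its *hazard function*. Ageing is described by the shape of $r$: constant, increasing (IFR), decreasing (DFR), a bathtub, a hump, or a curve with several turns. The empirical sf $S_n$ of a random sample $X_1,\dots,X_n$ is a step function, and it has to be smoothed before such a shape can be seen.

Chaubey, Sen and Sen (2007) obtain a large class of smoothers from Hille's lemma. Given distributions $G_x$ on $[0,\infty)$ concentrated near $x$, put

$$TS(x)=\int S(y)\,G_x(dy), \tag{1.2}$$

and estimate $S$ by $TS_n$ and $f$ by $-(TS_n)'$. The lemma leaves the choice of $G_x$ open, and the candidates are usually compared through their bias and variance near the origin. When the hazard is the object of interest, two other defects matter.

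H1) *False shapes.* The hazard of $TS$ may rise or fall although that of $S$ does not. For example, the gamma smoother of Chaubey, Sen and Sen (2007) turns a constant hazard into a strictly decreasing one. Collecting more data does not remove such a feature at a given bandwidth.

H2) *Turns created by further smoothing.* A hazard that is monotone at one bandwidth may become a bathtub at a larger one. There is then no critical bandwidth separating the two shapes.

For densities on the whole line, both matters have classical answers. Totally positive convolution kernels create no modes (Schoenberg (1950), Karlin (1968)). The number of modes of the Gaussian kernel estimator is non-increasing in the bandwidth (Silverman (1981)), and properties of this kind characterize the Gaussian kernel (Babaud *et al.* (1986), Lindeberg (1990)). These facts underlie the scale space method of Chaudhuri and Marron (2000).

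The hazard is a nonlinear function of the distribution, and less is known about it. The closest results come from the theory of shocks and wear. Esary, Marshall and Proschan (1973) show that Poisson shock models preserve monotone hazards, Abdel-Hameed (1975, 1984) treats gamma and Lévy wear, and Mitra and Basu (1996) treat bathtubs under Poisson shocks. These results concern at most one turn and a single smoother. One can also smooth the estimated cumulative hazard directly, as in Marron and de Uña-Álvarez (2004). That operation is not linear in $S_n$ and lies outside the class studied here.

In this paper we settle H1 for totally positive Hille smoothers and H2 for continuous families of linear smoothers. Section 2 gives a nonlinear variation diminishing lemma. It implies that a totally positive Hille smoother which preserves the exponential family creates no hazard shape, whatever the number of turns. Section 3 contains the main result: essentially one continuous family, started at the identity, is free of H2 for all life distributions. It is already singled out by requiring constant, monotone and one-turn hazards to persist under further smoothing. Section 4 gives sampling properties of the resulting estimator and an example. All proofs are in the Appendix.

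## 2 A General Class of Shape-Preserving Smoothers

An sf will mean that of a random variable with values in $(0,\infty)$, and $e_\lambda(x)=e^{-\lambda x}$. A *linear smoother* is a map

$$TS(x)=\int K(x,y)\,dF(y), \tag{2.1}$$

where $K$ is measurable and $K(\cdot,y)$ is an sf for each $y>0$. Since $TS_n=n^{-1}\sum_i K(\cdot,X_i)$, this covers every density estimator that averages fixed densities on $(0,\infty)$ attached to the observations.

A *Hille smoother* is a linear smoother of the form (1.2), so that $K(x,y)=G_x[0,y)$. It is *totally positive* if $\det[G_{x_i}(C_j)]\ge0$ for all $m$, all $x_1<\dots<x_m$ and all disjoint intervals $C_1<\dots<C_m$. A matrix is totally positive if all its minors are non-negative.

We need a notion of shape that also applies to step functions. A *word* is a finite alternating string of the signs $+$ and $-$. A finite sequence *shows* a word of length $k$ if some $k+1$ of its terms, taken in order, strictly rise and fall as the word prescribes. For an interval $I=(u,v]$ with $S(u)>0$, define the *mean hazard*

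$$r(I)=\frac{1}{v-u}\log\frac{S(u)}{S(v)}\in[0,\infty]. \tag{2.2}$$

The hazard of $S$ shows a word if the mean hazards of some disjoint intervals $I_0<\dots<I_k$ show it. Let $N(S)$ be the supremum of the lengths of the words shown. Words shown by the density, and their maximal length $M(S)$, are defined in the same way from $\{S(u)-S(v)\}/(v-u)$.

Thus $N(S)$ counts the monotone stretches of the hazard. It is $0$ exactly for exponential laws, $1$ for other monotone hazards and $2$ for bathtubs and humps. For a smooth non-constant hazard, $N(S)-1$ is the number of sign changes of $r'$.

The classical variation diminishing property bounds the number of crossings of one fixed level. It does not control turns that occur at different levels, and for these we use the following lemma.

Call positive vectors $\phi(\lambda)=(\phi_0(\lambda),\dots,\phi_J(\lambda))$, $\lambda\ge0$, a *reference family* if each ratio $\phi_j/\phi_{j-1}$ is continuous and strictly decreasing in $\lambda$. A positive vector $s$ has *local parameters* $\lambda_1,\dots,\lambda_J$ relative to $\phi$ if

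$$s_j/s_{j-1}=\phi_j(\lambda_j)/\phi_{j-1}(\lambda_j),\qquad 1\le j\le J. \tag{2.3}$$

**Lemma 1:** *Let $\phi$ and $s$ be as above, and let $A$ consist of some of the rows, in their original order, of a nonsingular totally positive matrix of order $J+1$. Then $A\phi$ is a reference family, $As$ has local parameters relative to it, and every word shown by these parameters is shown by $\lambda_1,\dots,\lambda_J$.*

The proof factors the matrix into elementary steps, a device borrowed from corner cutting in curve design (Goodman and Micchelli (1988)). The reference family is carried along with the vector, and need not keep its form at the intermediate steps.

**Theorem 1:** *For a totally positive Hille smoother $T$ the following are equivalent.*

*(i) $T$ maps exponential laws to exponential laws.*

*(ii) $N(TS)\le N(S)$ for every sf $S$.*

*(iii) For every sf $S$, each word shown by the hazard of $TS$ is shown by the hazard of $S$.*

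*When they hold, (iii) is also true with the density in place of the hazard.*

Condition (i) says that

$$\int e^{-\lambda y}\,G_x(dy)=e^{-x\psi(\lambda)} \tag{2.4}$$

for some positive function $\psi$, called the *exponent*. In other words, $G_x$ is the law at time $x$ of an increasing Lévy process, and $TS$ is the sf of the time at which this process reaches the random level $X$. Theorem 1 is therefore also a result on wear: when the wear process is totally positive, the failure time has no hazard shape that the threshold lacks.

### The Phillips Smoother

Let $\pi_k(t)=e^{-t}t^k/k!$, and let $G_x$ be the law of a sum of a Poisson$(x/h)$ number of independent exponential variables with mean $h$. It has mean $x$, variance $2hx$ and exponent

$$\psi_h(\lambda)=\frac{\lambda}{1+h\lambda}. \tag{2.5}$$

Denote the resulting smoother by $P_h$, and let $P_0$ be the identity. The density of $P_hS_n$ is

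$$\tilde f_n(x)=\frac1n\sum_{i=1}^n p_h(x,X_i),\qquad p_h(x,y)=\frac1h\sum_{k\ge0}\pi_k\!\left(\frac xh\right)\pi_k\!\left(\frac yh\right)=\frac1h e^{-(x+y)/h}I_0\!\left(\frac{2\sqrt{xy}}h\right), \tag{2.6}$$

where $I_0$ is the modified Bessel function.

The operator itself is not new. It is due to Phillips (1954), and $p_h$ is the transition density of a diffusion of Feller (1951). Estimation by diffusions is developed by Botev, Grotowski and Kroese (2010). The $G_x$ are Tweedie laws, which Lyu, Ouimet and Feng (2026) use as kernels for data with an atom at zero.

We now compare $P_h$ with other smoothers. Two standard facts are used (Karlin (1968)): kernels $a(x)b(y)e^{\xi(x)\eta(y)}$ with $a,b\ge0$ and $\xi,\eta$ increasing are totally positive, and so are compositions of totally positive kernels. The extra row $G_0=\delta_0$ does not affect total positivity.

**Estimator of Chaubey, Sen and Sen.** Here $G_x$ is the law of $xW$, where $W$ is gamma with mean $1$ and variance $v^2$. The image of $e_\lambda$ is $(1+v^2\lambda x)^{-1/v^2}$, so (i) fails. Their perturbation of $x$ only translates the hazard.

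**Reflection Estimator.** The Gaussian kernel estimator reflected at the origin has $\tilde f'(0)=0$, and hence $\tilde r'(0)=\tilde f(0)^2>0$. Its hazard always begins with a rise, so it can never be DFR or a bathtub.

**Poisson Weights.** The smoother of Chaubey and Sen (1996) has $G_x\{kh\}=\pi_k(x/h)$. It is totally positive with exponent $(1-e^{-h\lambda})/h$, so Theorem 1 applies.

**Gamma and Inverse Gaussian Processes.** Take $G_x$ to be gamma, or inverse Gaussian, with mean $x$ and variance $hx$. These are relatives of the kernels of Chen (2000) and Scaillet (2004). The densities depend jointly on $x$ and $y$ only through $y^{x/h}$ and $e^{-x^2/(2hy)}$ respectively, so Theorem 1 applies again.

The kernel of $P_h$ is the composition of the Poisson kernel with the gamma kernel of integer shape. It too is totally positive.

## 3 Monotonicity in the Bandwidth

### 3.1 Monotonicity of $P_h$

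**Theorem 2:** *For every sf $S$, the functions $h\mapsto N(P_hS)$ and $h\mapsto M(P_hS)$ are non-increasing and right-continuous on $[0,\infty)$. In particular, for every sample, $N(P_hS_n)\le 2n-1$, and for each $k$ there is a critical bandwidth $\hat h_k\in[0,\infty]$ such that*

$$N(P_hS_n)\le k\quad\text{if and only if}\quad h\ge\hat h_k. \tag{3.1}$$

**Remark 1:** One estimate thus has Silverman's property for its density and its hazard at once, with no truncation at either end of the half-line. The proof of monotonicity does not use $S(\infty)=0$, so it also covers the Kaplan–Meier estimator. By Theorem 1, applying $P_h$ to an IFR, DFR or bathtub estimate gives an analytic estimate that obeys the same constraint.

### 3.2 Uniqueness of $P_h$

The next theorem assumes neither total positivity, nor a semigroup property, nor scale equivariance, nor differentiability in $h$.

**Theorem 3:** *Let $T_h$, $h\ge0$, be linear smoothers such that*

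A. *$T_0$ is the identity, and $h\mapsto T_he_\lambda$ is weakly continuous for each $\lambda>0$;*

B. *no $T_h$ maps all exponential laws to the same law;*

C. *for $k=0,1,2$, every sf $S$ and all $0\le h<h'$, if $N(T_hS)\le k$ then $N(T_{h'}S)\le k$.*

*Then there are $\kappa(h)\ge0$, $\theta(h)>0$ and a continuous non-decreasing $\tau(h)$ with $\tau(0)=0$ such that*

$$T_hS(x)=e^{-\kappa(h)x}\,(P_{\tau(h)}S)(\theta(h)x) \tag{3.2}$$

*for every absolutely continuous $S$. If the $T_h$ are Hille smoothers whose $G_x$ have mean $x$, then $T_h=P_{\tau(h)}$.*

*Conversely, for any family defined by (3.2) with $\tau$ non-decreasing, $N(T_hS)$ is non-increasing in $h$ for every $S$.*

The factors $\kappa$ and $\theta$ add a constant to the hazard and change the unit of time, and neither affects shape. So, under A and B, the persistence of the three simplest classes of hazards forces the persistence of all the others.

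The key step is an inequality for the exponents. Where $\psi'>0$, put

$$\alpha_\psi=\frac{\psi''}{\psi'},\qquad \sigma_\psi=\frac{\psi'''}{\psi'}-\frac32\alpha_\psi^2 .$$

The Schwarzian derivative $\sigma_\psi$ vanishes on an interval exactly when $\psi$ is a Möbius (linear fractional) function there.

**Lemma 2:** *Let $T,T'$ be linear smoothers with $Te_\lambda=e_{\psi(\lambda)}$ and $T'e_\lambda=e_{\varphi(\lambda)}$ for all $\lambda>0$. Suppose that $N(TS)\le k$ implies $N(T'S)\le k$, for $k=1,2$ and every sf $S$. Then $\psi$ and $\varphi$ are analytic, and wherever $\psi'>0$ and $\varphi'>0$,*

$$\alpha_\psi\ge\alpha_\varphi,\qquad |\sigma_\psi-\sigma_\varphi|\le\tfrac94(\alpha_\psi-\alpha_\varphi)^2. \tag{3.3}$$

Along a continuous family, the increments of $\sigma$ are thus of second order in those of a monotone continuous quantity. Hence $\sigma$ cannot move away from zero.

**Remark 2:** Total positivity cannot simply be dropped from Theorem 1. Taking $T$ to be the identity in Lemma 2 shows that a smoother with exponent $\varphi$ satisfying (ii) must have $\varphi'\varphi'''\le\frac{15}4(\varphi'')^2$. This fails for the stable exponent $\lambda^\gamma$ with $7/11<\gamma<1$. We do not prove that total positivity is necessary for (ii).

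**Remark 3:** Condition C involves all life distributions and includes $h=0$, so it excludes H1 as well as H2. No uniqueness is claimed under the weaker requirement of monotonicity for empirical distributions and positive bandwidths only.

## 4 Sampling Properties and an Example

Theorem 2 shows that the shape of $P_hS$ is already correct for all small $h$ when $N(S)$ is finite. To transfer this to samples we must exclude degenerate turns, which sampling noise could split.

**Lemma 3:** *Let $S$ be non-exponential with $N(S)<\infty$, and let $h>0$. The derivative of the hazard of $P_hS$ has at most $N(S)-1$ zeros in $[0,\infty)$, counted with multiplicity.*

Let $N_B$ be defined like $N$, using only intervals contained in $[0,B]$.

**Theorem 4:** *Let $X_1,\dots,X_n$ be a random sample from a non-exponential sf $S$ with $N(S)<\infty$.*

*(a) For all $0<h_0\le h_1<\infty$ and $B<\infty$ there is $c>0$, depending on these and on $S$, such that for every $n$*

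$$\Pr\{N_B(P_hS_n)>N(S)\ \text{for some } h\in[h_0,h_1]\}\le2e^{-cn}. \tag{4.1}$$

*(b) There are $h^*>0$ and $B^*<\infty$, depending on $S$, such that when $h_1\le h^*$ and $B\ge B^*$, a bound of the form (4.1) holds with $\ne$ in place of $>$.*

No smoothness of $S$ is assumed, the origin is included, and the bandwidth may be chosen from the data within $[h_0,h_1]$. We make no claim for $B=\infty$.

The following bound is of a standard type. We include it to show that shape preservation is compatible with the usual rate of convergence.

**Theorem 5:** *If $f$ is twice continuously differentiable on $[0,\infty)$ and $(xf')'$ is square integrable, then*

$$E\int_0^\infty(\tilde f_n-f)^2\,dx\le h^2\int_0^\infty\{(xf')'\}^2dx+\frac{E\,X^{-1/2}}{3n\sqrt h}. \tag{4.2}$$

With $h$ of order $n^{-2/5}$ this is $O(n^{-4/5})$, whether or not $f(0)=0$. For the exponential density, Chaubey, Sen and Sen (2007) obtain the order $(\log n/n)^{4/5}$ for their estimator, using a second smoothing parameter.

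**An example of H2.** Apply Poisson weights to the sample $\{1.05,\ 2.9\}$. At $h=1$ the smoothed sf is $e^{-x}(1+x/2)^2$, with the increasing hazard $x/(2+x)$. At $h=1.1$, with $t=x/h$, the sf is $e^{-t}(1+t/2+t^2/4)$ and the hazard is

$$\frac1h\cdot\frac{2+t^2}{4+2t+t^2}.$$

This is a bathtub with its minimum at $t=\sqrt3-1$. The larger bandwidth has created a turn.

Table 1 collects the conclusions. The last column follows from Theorem 3, since only the last exponent is a Möbius function.

Table 1: Hazard shape under six smoothers

| Smoother | Exponent | Creates no hazard shape | Satisfies C |
|---|---|---|---|
| Chaubey, Sen and Sen | none | no | no |
| Reflected Gaussian | none | no | no |
| Poisson weights | $(1-e^{-h\lambda})/h$ | yes | no |
| Gamma process | $h^{-1}\log(1+h\lambda)$ | yes | no |
| Inverse Gaussian process | $(\sqrt{1+2h\lambda}-1)/h$ | yes | no |
| Phillips | $\lambda/(1+h\lambda)$ | yes | yes |

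## APPENDIX: PROOFS

We use two results of Whitney (1952) and Loewner (1955).

(W1) Every totally positive square matrix is a limit of matrices all of whose minors are strictly positive.

(W2) Every nonsingular totally positive matrix is a product of positive diagonal matrices and matrices $I+tE_{j,j\pm1}$ with $t>0$. Here $E_{ij}$ has a one in position $(i,j)$ and zeros elsewhere.

**Proof of Lemma 1.** Deleting a term from a sequence creates no new word. Nor does inserting, between two adjacent terms, a value that lies weakly between them. Indeed, if the inserted value serves as a high point of a zigzag, the larger of its two neighbours can take its place. That neighbour is not one of the adjoining low points, as those are strictly smaller. Low points are treated in the same way.

By (W2) it suffices to consider the following operations, applied to both $s$ and $\phi(\lambda)$. For a positive vector $v$ write $\rho_j=v_j/v_{j-1}$.

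1. Multiplying a coordinate by a positive constant multiplies the ratios by constants.
2. Replacing $v_j$ by $v_j+tv_{j+1}$ replaces $(\rho_j,\rho_{j+1})$ by $\big(\rho_j(1+t\rho_{j+1}),\ \rho_{j+1}/(1+t\rho_{j+1})\big)$.
3. Replacing $v_j$ by $v_j+tv_{j-1}$ replaces $(\rho_j,\rho_{j+1})$ by $\big(\rho_j+t,\ \rho_j\rho_{j+1}/(\rho_j+t)\big)$.
4. Deleting an interior $v_j$ replaces $(\rho_j,\rho_{j+1})$ by the single ratio $\rho_j\rho_{j+1}$. Deleting an end coordinate deletes an end ratio.

In operations 2 and 3, a ratio that does not exist at an end of the vector is omitted.

Each new ratio is a continuous, strictly increasing function of one old ratio or of two adjacent ones. Hence the new family is again a reference family. If a new ratio depends on one old ratio only, its local parameter is unchanged.

At most one new ratio depends on two old ones, say $\rho_j$ and $\rho_{j+1}$. At $\lambda=\min(\lambda_j,\lambda_{j+1})$ both old ratios of $\phi(\lambda)$ are at least those of $s$, and at $\lambda=\max(\lambda_j,\lambda_{j+1})$ both are at most those of $s$. The same is then true of the new ratio. Its local parameter therefore exists and lies between $\lambda_j$ and $\lambda_{j+1}$.

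So each operation changes the parameter sequence by at most one insertion of the kind above, followed by deletions. □

**Proof of Theorem 1.** Clearly (iii) implies (ii), and (ii) implies (i). Assume (i). We prove (iii) for every non-increasing right-continuous $S\ge0$ with $S(0)=1$.

By (2.4), $G_{u+v}=G_u*G_v$. The exponent increases continuously and strictly from $0$ to $\psi(\infty)\le\infty$, and $G_x\{0\}=e^{-x\psi(\infty)}$. Hence for $u<v$,

$$TS(v)=\iint S(y+z)\,G_u(dy)\,G_{v-u}(dz)\ge e^{-(v-u)\psi(\infty)}\,TS(u).$$

All mean hazards of $TS$ thus lie in $[0,\psi(\infty)]$. Suppose that they show a word $w$ on intervals $I_0<\dots<I_k$.

Take $\delta\in(0,1)$ and a large integer $J$. For $0\le j\le J$ put $s_j=S(j\delta)$ and $\phi_j(\lambda)=e^{-\lambda j\delta}$. If $s_j$ first vanishes at $j=j_0$, redefine $s_j=s_{j_0-1}\eta^{\,j-j_0+1}$ for $j\ge j_0$, where $0<\eta\le\delta$ is smaller than all earlier ratios $s_j/s_{j-1}$.

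The local parameters of $s$ are the mean hazards of $S$ on the grid cells, except that an infinite value is replaced by a final run of equal values exceeding all the others. A zigzag can use only one term of this run, as its last term. So every word shown by the local parameters is shown by the hazard of $S$.

Choose $x_0<\dots<x_J$ containing all endpoints of the $I_l$. Let $C_0=\{0\}$ and $C_j=((j-1)\delta,j\delta]$. The matrix $[G_{x_i}(C_j)]$ is totally positive. By (W1) there is a nonsingular totally positive matrix whose entries differ from its entries by at most $J^{-2}$. Let $A$ consist of the rows of the latter matrix that correspond to endpoints of the $I_l$, and index these rows by the endpoints.

Let $\delta\to0$ and $J\delta\to\infty$. By right-continuity and dominated convergence, for each endpoint $x$ and each $\lambda>0$,

$$(As)_x\to TS(x),\qquad (A\phi(\lambda))_x\to e^{-x\psi(\lambda)}. \tag{A.1}$$

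Let $\lambda_l^*$ be the local parameter of $As$, relative to $A\phi$, between the two endpoints of $I_l$. Suppose the mean hazards of $TS$ satisfy $r(I_l)<r(I_{l'})$. Choose $\lambda>0$ with $r(I_l)<\psi(\lambda)<r(I_{l'})$. Comparing ratios in (A.1) gives $\lambda_l^*<\lambda<\lambda_{l'}^*$ eventually.

Hence $\lambda_0^*,\dots,\lambda_k^*$ eventually show $w$. By Lemma 1 so do the local parameters of $s$, and therefore so does the hazard of $S$.

For the density, apply this result to $S_\epsilon=\exp\{\epsilon(S-1)\}$. Its mean hazards are exactly $\epsilon$ times the mean densities of $S$. Also

$$\log TS_\epsilon=\epsilon(TS-1)+O(\epsilon^2).$$

A word shown by the density of $TS$ is thus shown by the hazard of $TS_\epsilon$ for small $\epsilon$. It is then shown by the hazard of $S_\epsilon$, that is, by the density of $S$. □

**Proof of Theorem 2.** From (2.5), $\psi_h\circ\psi_{h'}=\psi_{h+h'}$. Uniqueness of Laplace transforms gives $P_hP_{h'}=P_{h+h'}$, and monotonicity follows from Theorem 1.

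Suppose the hazard or density of $S$ shows a word. By right-continuity of $S$, the positive endpoints of the intervals can be moved slightly to the right, to continuity points of $S$, without destroying the strict inequalities. At these points and at $0$ we have $P_\epsilon S\to S$ as $\epsilon\to0$, because $G_x$ has mean $x$ and variance $2\epsilon x$. So $P_\epsilon S$ shows the same word on these fixed intervals for all small $\epsilon$. Applying this to $P_hS$ proves right-continuity, and (3.1) follows.

Finally, each high point of a zigzag of mean hazards of $S_n$ needs an interval containing an observation. An interval containing the largest observation must come last. Hence $N(S_n)\le2n-1$. □

**Proof of Lemma 2.** We have

$$e^{-\psi(\lambda)}=\lambda\int_0^\infty K(1,y)e^{-\lambda y}\,dy,\qquad 0\le K\le1, \tag{A.2}$$

so $\psi$ is analytic, and likewise $\varphi$. Extend the smoothers linearly by $Tg(x)=-\int K(x,y)g'(y)\,dy$. They then commute with differentiation of $e_\lambda$ in $\lambda$.

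Fix $\lambda_1$ at which $\psi'$ and $\varphi'$ are positive. Let $\lambda(u)$ be the local inverse of $\varphi$ near $u_1=\varphi(\lambda_1)$, and put $\chi(u)=\psi(\lambda(u))$. Take $u_0<u_1$ close to $u_1$. Let $k\in\{1,2\}$, and let $R$ be a monic polynomial of degree $k$ with $k$ distinct positive zeros. Define

$$g=R(-\partial_u)\big[(u-u_0)^{-2}e_{\lambda(u)}\big]_{u=u_1},\qquad S_\epsilon=\frac{e_{\lambda(u_0)}+\epsilon g}{1+\epsilon g(0)}.$$

The function $g$ is a polynomial times $e_{\lambda_1}$, and $\lambda_1>\lambda(u_0)$. So $S_\epsilon$ is an sf for all small $\epsilon>0$.

Up to a constant factor, $TS_\epsilon(x)=e^{-\chi(u_0)x}\{1+\epsilon\gamma(x)\}$, where

$$\gamma(x)=R(-\partial_u)\big[(u-u_0)^{-2}e^{-(\chi(u)-\chi(u_0))x}\big]_{u=u_1}.$$

This is a polynomial times $e^{-\mu x}$, with $\mu=\chi(u_1)-\chi(u_0)>0$. Moreover $\gamma''(x)=R^*(x)e^{-\mu x}$, where

$$R^*(x)=R(-\partial_u)\left[\left(\frac{\chi(u)-\chi(u_0)}{u-u_0}\right)^2e^{-(\chi(u)-\chi(u_1))x}\right]_{u=u_1} \tag{A.3}$$

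is a polynomial of exact degree $k$.

The derivative of the hazard of $TS_\epsilon$ is $-\{\log(1+\epsilon\gamma)\}''$. It equals a strictly negative function times

$$R^*(x)+\epsilon\,e^{\mu x}\{\gamma\gamma''-(\gamma')^2\}(x). \tag{A.4}$$

The coefficient of $\epsilon$ here is a polynomial times $e^{-\mu x}$, so it and its derivative are bounded on $[0,\infty)$.

The same computation applies to $T'$, with $\chi$ replaced by the identity and hence $R^*$ by $R$. It shows that $N(T'S_\epsilon)\ge k+1$ for small $\epsilon$.

We claim that all zeros of $R^*$ lie in $[0,\infty)$. Otherwise $R^*$ has at most $k-1\le1$ zeros there, counted with multiplicity. Then (A.4) has at most $k-1$ zeros in $[0,\infty)$ for small $\epsilon$. This gives $N(TS_\epsilon)\le k$, contradicting the hypothesis.

Now let $R(x)\to x^k$ and $u_0\uparrow u_1$. Write

$$\chi(u_1+t)=\chi(u_1)+c\,(t+at^2+bt^3+\cdots),\qquad c>0,$$

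and put $z=cx$. By (A.3), $R^*$ tends to a non-zero multiple of the coefficient of $t^k$ in

$$(1+at+bt^2)^2e^{-z(t+at^2)}.$$

For $k=1$ and $k=2$ these coefficients are

$$2a-z\qquad\text{and}\qquad\tfrac12z^2-3az+a^2+2b.$$

The degree does not drop in the limit, so both polynomials have all their zeros in $[0,\infty)$. The first gives $a\ge0$. The constant term and the discriminant of the second give

$$-\tfrac12a^2\le b\le\tfrac74a^2.$$

In particular $|b-a^2|\le\frac32a^2$. Since $\psi=\chi\circ\varphi$, the chain rules for $\alpha$ and $\sigma$ give, at $\lambda_1$,

$$\alpha_\psi-\alpha_\varphi=2a\,\varphi',\qquad \sigma_\psi-\sigma_\varphi=6(b-a^2)(\varphi')^2 .$$

This proves (3.3). □

**Proof of Theorem 3.** Condition C with $k=0$ and $h=0$ gives $T_he_\lambda=e_{\Psi_h(\lambda)}$ for some positive function $\Psi_h$. This function is analytic by (A.2) and non-constant by B.

By A, $\Psi_h(\lambda)$ is continuous in $h$. The right side of (A.2) is holomorphic on $\operatorname{Re}\lambda>0$ and bounded by $|\lambda|/\operatorname{Re}\lambda$. By Vitali's theorem, all $\lambda$-derivatives of $\Psi_h$ are therefore jointly continuous in $(h,\lambda)$.

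Let $\bar h$ be the supremum of those $h$ for which $\Psi_t$ is an increasing Möbius function for all $t\le h$. Suppose that $\bar h<\infty$.

By continuity, $\Psi=\Psi_{\bar h}$ satisfies $\Psi'\ge0$ and $2\Psi'\Psi'''=3(\Psi'')^2$. Being analytic and non-constant, it is itself an increasing Möbius function. Hence there is $\delta>0$ such that $\Psi_h'>0$ on $[1,2]$ for $\bar h\le h\le\bar h+\delta$.

Fix such an $h$ and a point $\lambda\in[1,2]$. Write $\alpha(t)$ and $\sigma(t)$ for $\alpha_{\Psi_t}(\lambda)$ and $\sigma_{\Psi_t}(\lambda)$. By C and Lemma 2, $\alpha$ is non-increasing on $[\bar h,h]$. For any partition $\bar h=t_0<\dots<t_m=h$, the same lemma gives

$$|\sigma(h)-\sigma(\bar h)|\le\frac94\sum_{i}\{\alpha(t_{i-1})-\alpha(t_i)\}^2\le\frac94\{\alpha(\bar h)-\alpha(h)\}\max_i\{\alpha(t_{i-1})-\alpha(t_i)\}.$$

Since $\alpha$ is continuous, the right side tends to zero as the partition is refined. So $\sigma(h)=\sigma(\bar h)=0$. Thus $\Psi_h$ is an increasing Möbius function on $[1,2]$, and by analyticity on $(0,\infty)$. This contradicts the definition of $\bar h$, so $\bar h=\infty$.

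An increasing Möbius function that is finite and positive on $(0,\infty)$ has the form

$$\Psi_h(\lambda)=\kappa+\frac{\theta\lambda}{1+\tau\lambda},\qquad\kappa\ge0,\quad\theta>0,\quad\tau\ge0 .$$

Here $\alpha_{\Psi_h}(1)=-2\tau/(1+\tau)$. So $\tau$ is continuous in $h$, vanishes at $h=0$, and is non-decreasing by Lemma 2.

The two sides of (3.2) now agree for all exponential $S$. By uniqueness of Laplace transforms, for each $x$ their kernels agree for almost every $y$. This proves (3.2) for absolutely continuous $S$.

For a Hille smoother, (2.4) determines $G_x$ completely. Total mass one forces $\kappa=0$, and mean $x$ forces $\theta=1$.

For the converse, the mean hazards of (3.2) are an increasing affine function of those of $P_{\tau(h)}S$, on rescaled intervals. So $N(T_hS)=N(P_{\tau(h)}S)$, and Theorem 2 applies. □

For the remaining proofs we record some properties of the symmetric kernel $p_h$. From (2.6),

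$$\int_0^\infty p_h(x,y)e^{-\lambda y}\,dy=(1+h\lambda)^{-1}e^{-x\psi_h(\lambda)} .$$

It follows that $p_h(x,\cdot)$ is a density with mean $x+h$ and variance $2hx+h^2$, that the kernels $p_h$ form a semigroup, and that

$$\partial_hp_h=\partial_x(x\,\partial_xp_h).$$

The kernel is holomorphic in $x\in\mathbb C$ and $\operatorname{Re}h>0$, with

$$|p_h(x,y)|\le|h|^{-1}|e^{-x/h}|\exp\{-y\operatorname{Re}(1/h)+2\sqrt{|x|y}/|h|\}.$$

Consequently $P_hS(x)=1-\int_0^x\!\int p_h(t,y)\,dF(y)\,dt$ is holomorphic on the same domain. It depends continuously on $S$, from weak convergence to locally uniform convergence. For real $h>0$ it is positive on $x\ge0$.

**Proof of Lemma 3.** The argument is Sturm's analysis of multiple zeros (see Angenent (1988)), adapted to the degenerate point $x=0$.

The function $\tilde S=P_hS$ satisfies $\tilde S_h=x\tilde S_{xx}$. Its hazard $r$ therefore satisfies $r_h=(xr_x)_x-(xr^2)_x$, and $u=r_x$ satisfies

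$$u_h=xu_{xx}+(2-2xr)u_x-(4r+2xu)u. \tag{A.5}$$

The analytic function $u$ is not identically zero in $(x,h)$. Otherwise Theorem 2 would give $N(S)=0$.

Let $u(x_0,h_0)=0$ with $x_0\ge0$ and $h_0>0$. In the Taylor series at this point, give $x-x_0$ weight $1$. Give $h-h_0$ weight $2$ if $x_0>0$, and weight $1$ if $x_0=0$. Let $U$ be the non-zero part of lowest weight, and call this weight $d$. The terms of lowest weight in (A.5) give

$$U_h=x_0U_{xx}\quad(x_0>0),\qquad U_h=xU_{xx}+2U_x\quad(x_0=0).$$

A polynomial solution of either equation is determined by its values at $h=h_0$. Hence $U(x,h_0)=c(x-x_0)^d$ with $c\ne0$, and $d$ is the multiplicity of the zero. As $\epsilon\downarrow0$,

$$\epsilon^{-d}u(x_0+\epsilon z,\,h_0-\epsilon^2)\to c\,e^{-x_0\partial_z^2}z^d\qquad(x_0>0),$$

$$\epsilon^{-d}u(\epsilon z,\,h_0-\epsilon)\to c\,e^{-(z\partial_z^2+2\partial_z)}z^d=c\,(-1)^d\,d!\,L_d^{(1)}(z)\qquad(x_0=0).$$

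The first limit is a rescaled Hermite polynomial, with $d$ simple real zeros. The second is a Laguerre polynomial, with $d$ simple positive zeros. In both cases, for all $h$ slightly below $h_0$, the function $u(\cdot,h)$ has at least $d$ sign changes in $(0,\infty)$ arbitrarily close to $x_0$.

Take any finite set of zeros of $u(\cdot,h_0)$, of total multiplicity $m\ge1$. For $h$ slightly below $h_0$ we obtain $m+1\le N(P_hS)\le N(S)$. □

**Proof of Theorem 4.** (a) We claim that there is $\delta>0$ such that every sf $S'$ with $\sup|S'-S|\le\delta$ satisfies $N_B(P_hS')\le N(S)$ for all $h\in[h_0,h_1]$.

Otherwise there are sfs $S^{(j)}\to S$ uniformly and bandwidths $h^{(j)}\to h\in[h_0,h_1]$ for which the derivative of the smoothed hazard has at least $N(S)$ distinct zeros in $[0,B]$. These derivatives converge, uniformly on a complex neighbourhood of $[0,B]$, to that of $P_hS$. By Hurwitz's theorem the limit has at least $N(S)$ zeros in $[0,B]$, counted with multiplicity. This contradicts Lemma 3.

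Now (4.1) follows from the inequality $\Pr\{\sup|S_n-S|>\delta\}\le2e^{-2n\delta^2}$ (Massart (1990)).

(b) By the proof of Theorem 2, there are fixed intervals in some $[0,B^*]$ on which the hazard of $P_hS$ shows a word of length $N(S)$ for all $h\in(0,h^*]$. For $h\in[h_0,h_1]$, compactness makes the strict inequalities uniform and keeps $P_hS$ away from zero at the endpoints. Since $|P_hS'-P_hS|\le\sup|S'-S|$, the word is also shown by $P_hS'$ once $\delta$ is small enough. Combine this with (a). □

**Proof of Theorem 5.** Put $\mathcal Af=(xf')'$ and $f_t(x)=\int p_t(x,y)f(y)\,dy$, so that $E\tilde f_n=f_h$.

The Cauchy–Schwarz inequality gives $|xf'(x)|\le\sqrt x\,\|\mathcal Af\|_2$, and hence $f(x)=O(1+\sqrt x)$. So $f_t\to f$ pointwise as $t\to0$. Two integrations by parts, whose boundary terms vanish, give

$$\partial_tf_t(x)=\int p_t(x,y)\,\mathcal Af(y)\,dy.$$

A symmetric stochastic kernel contracts $L^2$. Therefore $\|f_h-f\|_2\le h\|\mathcal Af\|_2$.

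By symmetry and the semigroup property, the integrated variance is at most $n^{-1}Ep_{2h}(X,X)$. Finally,

$$e^{-z}I_0(z)=\frac1\pi\int_0^\pi e^{-z(1-\cos t)}dt\le\frac1\pi\int_0^\infty e^{-2zt^2/\pi^2}dt=\sqrt{\frac{\pi}{8z}},$$

so that $p_{2h}(y,y)=(2h)^{-1}e^{-y/h}I_0(y/h)\le1/(3\sqrt{hy})$. □
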